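# A sharp ceiling for the acceptance rate of the Adaptive Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adaptive Metropolis (AM) algorithm multiplies an estimate of the target covariance by $\ell^2/d$, with $\ell\approx2.38$. This factor was derived for Gaussian targets but is used for all targets. We ask which long-run acceptance rates can result. For bounded target densities of bounded support, the possible rates form an open interval $(0,A_d(\ell))$, and we compute $A_d(\ell)$ exactly in every dimension. For $\ell=2.38\ldots$ it tends to $0.234\ldots$, and a sequence of targets can approach this value only if, after standardization, its squared Wasserstein distance from the Gaussian law is $o(d)$. Both results follow from a sharp inequality valid for every density with finite variance. We also show that the random walk Metropolis algorithm, with any target density and any elliptically symmetric proposal, has spectral gap at most $(0.663+o(1))/d$.

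Mathematics Subject Classification: 65C05, 60J22, 60E15.
Keywords: acceptance rate, adaptive MCMC, optimal scaling, rearrangement, spectral gap

## 1 Introduction

Two rules are commonly used to tune a random walk Metropolis algorithm in $\mathbb R^d$. One takes the proposal covariance to be $2.38^2/d$ times the target covariance. The other aims at an acceptance rate of $0.234$. For high-dimensional Gaussian targets the rules agree ([Gelman *et al.* 1996], [Roberts *et al.* 1997]). The AM algorithm of [Haario *et al.* 2001] enforces the first rule on an arbitrary target and leaves the acceptance rate uncontrolled. For one curved target in dimension 8, Table 1 of the preprint version of that paper reports a rate of 4.59%.

Which rates can AM produce? In particular, can its limiting proposal be too cautious as well as too bold? The convergence theory of the algorithm (see e.g. [Andrieu and Moulines 2006], [Saksman and Vihola 2010] and [Vihola 2011]) does not address this question.

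The closest earlier results concern special classes of targets. For smooth product targets with unit variances, the acceptance rate tends to $2\Phi(-\ell\sqrt J/2)$, where $J$ is the Fisher information of one factor [Roberts *et al.* 1997]. Since $J\ge1$ by the Cramér–Rao inequality, the Gaussian is extremal in that class. Related speed limits for targets with independent blocks appear in [Negrea 2019]. For spherically symmetric unimodal targets, [Sherlock and Roberts 2009] give exact formulas and show that the limiting acceptance rate at the *optimal* scale, when it exists, is at most $0.234$. Here the scale is the one chosen by AM, and no independence, symmetry, smoothness or unimodality is assumed.

Our main result, Theorem 2, determines all limiting acceptance rates of AM for bounded densities of bounded support. In high dimension *the two tuning rules can disagree in one direction only*: the covariance rule accepts at most $0.234+o(1)$ of its proposals. In a fixed dimension the ceiling comes from the uniform law on an ellipsoid, up to a critical value of $\ell$. Beyond that value it comes from such a law with a narrow spike added at the centre. The critical value tends to $2.38\ldots$, which gives that constant a second meaning. Corollary 4 is a converse to the Gaussian scaling result: if the two rules agree asymptotically, then the targets are asymptotically Gaussian in Wasserstein distance per coordinate.

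There is a similar ceiling for efficiency. Bounds of order $1/d$ on the speed of random walk Metropolis are known for Gaussian targets [Kamatani 2014] and for smooth, strongly log-concave targets [Andrieu *et al.* 2024]. Theorem 6 gives such a bound for every target density and every elliptically symmetric proposal, with the constant of the optimally tuned Gaussian diffusion limit.

Section 2 defines the ceiling. Section 3 contains the results on the AM chain, which rest on an inequality proved in Section 4. Section 5 treats other proposal distributions. The computations for the ball are in the Appendix.

## 2 The algorithm and its acceptance rate

Call a probability density $\pi$ on $\mathbb R^d$ *admissible* if it is bounded and vanishes outside a bounded set. We identify densities with their laws and write $\Sigma$ for the covariance of $\pi$.

Fix $\ell>0$ and $\varepsilon>0$, and put $s_d=\ell^2/d$. The AM chain starts at a point $X_0$ with $\pi(X_0)>0$. At step $t$ it draws $Y\sim N(X_{t-1},C_t)$ and accepts it with probability $\alpha(X_{t-1},Y)$, where $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$. For $t\le t_0$ the matrix $C_t$ is a fixed positive definite matrix $C_0$. Afterwards
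$$C_t=s_d\big(\mathrm{Cov}(X_0,\dots,X_{t-1})+\varepsilon I\big).$$
The original choice is $\ell=2.4$. If $\pi$ is admissible and $f$ is bounded and measurable, then by [Haario *et al.* 2001, Theorem 1], almost surely,
$$\frac1n\sum_{t<n}f(X_t)\to\int f\,d\pi,\qquad C_t\to s_d(\Sigma+\varepsilon I).\tag{1}$$
The second limit follows from the first, applied to polynomials of degree at most two.

Let $N_C$ be the centred Gaussian density with covariance $C$. The stationary acceptance rate of the Metropolis chain with increment density $N_C$ is
$$\omega(\pi,C)=\iint\min(\pi(x),\pi(y))\,N_C(x-y)\,dx\,dy.\tag{2}$$
It is continuous in $C$, and it is unchanged when target and proposal undergo the same invertible affine change of coordinates.

Write $U_K$ for the uniform law on a set $K$ and $|K|$ for the volume of $K$. Let $B$ be the centred ball of radius $\sqrt{d+2}$, so that $U_B$ has covariance $I$. Define
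$$\beta_d(u)=\omega\Big(U_B,\frac{u^2}{d}I\Big),\qquad h_d(u)=u^2\beta_d(u),\qquad A_d(\ell)=\frac1{\ell^2}\max_{0\le u\le\ell}h_d(u),$$
with $\beta_d(0)=1$. We also allow $d=\infty$ in this notation by setting $\beta_\infty(u)=2\Phi(-u/2)$, where $\Phi$ is the standard normal distribution function. The following lemma is proved in the Appendix.

**Lemma 1** *(i) For $d<\infty$, with $I_{d/2}$ the modified Bessel function,*
$$\beta_d(u)=\frac d2\int_0^{d(d+2)/u^2}e^{-y}I_{d/2}(y)\,\frac{dy}y.\tag{3}$$

*(ii) For $1\le d\le\infty$, the function $e_d(u)=-u\beta_d'(u)/\beta_d(u)$ is continuous and strictly increasing on $(0,\infty)$, with limits $0$ and $d$.*

*(iii) As $d\to\infty$, $h_d\to h_\infty$ uniformly on $[0,\infty)$.*

For $d\ge3$ let $\ell_d$ solve $e_d(\ell_d)=2$, and put $\ell_1=\ell_2=\infty$. Since
$$h_d'(u)=u\beta_d(u)\,(2-e_d(u)),\tag{4}$$
the function $h_d$ increases strictly up to $\ell_d$ and decreases strictly afterwards. Therefore
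$$A_d(\ell)=\begin{cases}\beta_d(\ell),&\ell\le\ell_d,\\ h_d(\ell_d)/\ell^2,&\ell\ge\ell_d,\end{cases}\tag{5}$$
and $A_d$ is strictly decreasing. By Lemma 1(iii), $A_d(\ell)\to A_\infty(\ell)$ and $\ell_d\to\ell_\infty$. The limiting constants are the familiar ones:
$$\ell_\infty\approx2.381,\qquad A_\infty(\ell_\infty)\approx0.234,\qquad\kappa:=h_\infty(\ell_\infty)\approx1.3257.$$

We also need the least concave majorant $H_d$ of $h_d$ on $[0,\infty)$, for $2\le d\le\infty$. If $\lambda_d$ solves $e_d(\lambda_d)=1$, so that $\lambda_\infty\approx1.50$, then
$$H_d(u)=\begin{cases}u\,\lambda_d\beta_d(\lambda_d),&u\le\lambda_d,\\ u^2A_d(u),&u\ge\lambda_d.\end{cases}\tag{6}$$
Indeed, $h_d(u)/u=u\beta_d(u)$ increases up to $\lambda_d$ and decreases afterwards. By (4), $h_d$ is therefore concave between $\lambda_d$ and $\ell_d$, and the pieces in (6) join with equal slopes. So (6) is a concave majorant. It is the least one because any concave majorant lies above the chord on $[0,\lambda_d]$ and, being nonnegative, is nondecreasing. Lemma 1(iii) implies that $H_d\to H_\infty$ uniformly.

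## 3 The ceiling for the AM chain

**Theorem 2** *Fix $d\ge1$, $\ell>0$ and $\varepsilon>0$. For every admissible target $\pi$, the proportion of accepted proposals among the first $n$ steps of AM converges almost surely to*
$$a(\pi)=\omega\big(\pi,s_d(\Sigma+\varepsilon I)\big).$$
*As $\pi$ ranges over the admissible targets, $a(\pi)$ takes exactly the values in the open interval $(0,A_d(\ell))$.*

Table 1: *The ceiling for $\ell=2.4$, compared with the stationary rate for a Gaussian target and $C=s_d\Sigma$. The latter is $\mathbf P(|t_d|>1.2)$ for a Student variable $t_d$.*

| $d$ | 1 | 2 | 8 | 200 | $\infty$ |
|---|---|---|---|---|---|
| $A_d(2.4)$ | 0.493 | 0.397 | 0.283 | 0.232 | 0.230 |
| Gaussian target | 0.442 | 0.353 | 0.264 | 0.232 | 0.230 |

The upper bound comes from an inequality for (2), which we prove in Section 4. To state it, let $\tilde\pi$ be the law of $\Sigma^{-1/2}(X-\mathbf EX)$ for $X\sim\pi$, and set
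$$r(\pi)=1-\frac{W_2^2(\tilde\pi,U_B)}{2d},$$
where $W_2$ is the quadratic Wasserstein distance. Equivalently, $r(\pi)$ is the largest average correlation between corresponding coordinates under a coupling of $\tilde\pi$ and $U_B$.

**Theorem 3** *Let $\pi$ be any probability density on $\mathbb R^d$ with finite covariance $\Sigma$, let $C$ be positive definite, and define $k>0$ by $k^2=d\,(\det C/\det\Sigma)^{1/d}$.*

*(i) We have $\omega(\pi,C)\le A_d(k)$. Equality holds if and only if $k\le\ell_d$, the law $\pi$ is uniform on an ellipsoid, and $C=(k^2/d)\Sigma$.*

*(ii) If $d\ge2$, then $\omega(\pi,C)\le k^{-2}H_d(k\,r(\pi))$.*

**Proof of Theorem 2.** For $\pi(x)>0$ put $\alpha_C(x)=\int\alpha(x,y)N_C(y-x)\,dy$, and put $\alpha_C(x)=0$ otherwise. Given the past, step $t$ is accepted with probability $\alpha_{C_t}(X_{t-1})$. By the strong law for bounded martingale differences, the proportion of acceptances differs from $n^{-1}\sum_{t=1}^n\alpha_{C_t}(X_{t-1})$ by $o(1)$ almost surely.

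Let $C=s_d(\Sigma+\varepsilon I)$. By (1),
$$\sup_x|\alpha_{C_t}(x)-\alpha_C(x)|\le\|N_{C_t}-N_C\|_1\to0.$$
Applying (1) to $f=\alpha_C$ gives the limit $\int\alpha_C\,d\pi=\omega(\pi,C)$, which is positive. For this $C$ we have $k>\ell$, so Theorem 3 gives $a(\pi)\le A_d(k)<A_d(\ell)$.

To show that all smaller positive values occur, put $u=\min(\ell,\ell_d)$ and $p=u^2/\ell^2$. For $\delta>0$ consider
$$\pi_\delta=p\,U_{B/\sqrt p}+(1-p)\,U_{\delta B}.\tag{7}$$
This target is admissible and has covariance $(1+(1-p)\delta^2)I$. Let $\pi_{\delta,b}$ be its dilation by a factor $b>0$, and write $c=1+(1-p)\delta^2+\varepsilon/b^2$. By affine invariance and the pointwise bound $\pi_\delta\ge p\,U_{B/\sqrt p}$,
$$a(\pi_{\delta,b})=\omega(\pi_\delta,s_dcI)\ge p\,\beta_d(u\sqrt c).$$
As $\delta\to0$ and $b\to\infty$, the right side tends to $p\beta_d(u)=A_d(\ell)$. For fixed $\delta$, the rate $a(\pi_{\delta,b})$ is continuous in $b$. It tends to $0$ as $b\to0$, because $\pi_\delta$ has bounded support and $\sup N_{s_dcI}\to0$. The intermediate value theorem finishes the proof. □

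The second part of Theorem 3 shows that a high acceptance rate carries information about the shape of the target.

**Corollary 4** *Fix $\ell$, and let $\pi_d$ be an admissible target on $\mathbb R^d$ for each $d$. The constant $\varepsilon>0$ may depend on $d$. Then*
$$\limsup_d a(\pi_d)\le A_\infty(\ell),\qquad\liminf_d a(\pi_d)\le\ell^{-2}H_\infty\big(\ell\liminf_d r(\pi_d)\big).$$
*If $\ell=\ell_\infty$ and $a(\pi_d)\to A_\infty(\ell_\infty)\approx0.234$, then*
$$W_2^2\big(\tilde\pi_d,N(0,I)\big)=o(d).$$

**Proof.** The first bound follows from Theorem 2. Since $H_d(u)/u$ is nonincreasing, so is $k\mapsto k^{-2}H_d(kr)$. Theorem 3(ii) thus gives $a(\pi_d)\le\ell^{-2}H_d(\ell\,r(\pi_d))$. The uniform convergence of $H_d$ yields the second bound.

By (6), $H_\infty(u)<\kappa$ for $u<\ell_\infty$. Under the final hypotheses we therefore have $r(\pi_d)\to1$, that is, $W_2^2(\tilde\pi_d,U_B)=o(d)$.

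Finally, couple $U\sim U_B$ and $G\sim N(0,I)$ with a common direction and independent lengths. We have $\mathbf E|U|=d\sqrt{d+2}/(d+1)$. Also $d^2\le\mathbf E|G|\,\mathbf E|G|^3=(d+1)(\mathbf E|G|)^2$. Hence
$$W_2^2\big(U_B,N(0,I)\big)\le2d-2\,\mathbf E|U|\,\mathbf E|G|\le2d-\frac{2d^2}{d+1}\le2,$$
and the triangle inequality applies. □

For example, if $\ell=2.4$ and $a(\pi_d)\ge0.22$ for all $d$, then $\liminf r(\pi_d)\ge0.83$.

**Remark 1** The upper bounds use admissibility only through (1). They hold for every target of finite variance for which (1) is true, including the targets of unbounded support in [Saksman and Vihola 2010]. A long-run acceptance rate above $A_d(\ell)$ is incompatible with (1), whatever the target. We make no claim about the size of the fluctuations in a finite run.

**Remark 2** A common variant of AM also tunes a scalar multiplier to reach a prescribed acceptance rate $a$ [Andrieu and Thoms 2008]. For $d\ge3$, Theorem 3 shows that $\omega(\pi,C)\ge a$ forces
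$$\Big(\frac{\det C}{\det\Sigma}\Big)^{1/d}\le\frac{h_d(\ell_d)}{a\,d}.$$
For $a=A_\infty(\ell_\infty)$ the right side is $(\ell_\infty^2+o(1))/d$. Thus the classical multiplier is asymptotically an upper bound for the tuned one, uniformly over targets of finite variance.

## 4 Proof of Theorem 3

We decompose the target into uniform laws on its level sets and compare each of them with a ball. Two classical tools are used.

The first is the Riesz rearrangement inequality, with Lieb's description of the equality cases [Lieb and Loss 2001, Theorems 3.7 and 3.9]. Among sets $K$ of a given finite positive volume, $\iint_{K\times K}N_{\sigma^2I}(x-y)\,dx\,dy$ is maximized by balls, and up to null sets only by balls. Applying it level by level is standard in the study of nonlocal energies (see [Almgren and Lieb 1989]).

The second is the Brenier map. Between two densities with finite second moments, the optimal map for $W_2$ is the gradient of a convex function $\varphi$. The change of variables formula holds almost everywhere with the Alexandrov Hessian $D^2\varphi$ [McCann 1997]. Our use of it follows the transport proofs of Gaussian inequalities in [Cordero-Erausquin 2002].

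By affine invariance we may assume that $\pi$ has mean zero and $\Sigma=I$. Let $K_w=\{x:\pi(x)>w\}$. Since $\int_0^\infty|K_w|\,dw=1$, we may take a random level $W$ with density $|K_w|$, and then $\pi=\mathbf E\,U_{K_W}$. Define the random variable $\rho>0$ by $|K_W|=|\rho B|$.

**Proposition 5** *With this notation,*
$$\omega(\pi,C)\le\mathbf E\,\beta_d(k/\rho),\qquad\mathbf E\rho^2\le1,\qquad\mathbf E\rho\le r(\pi).\tag{8}$$
*If $\mathbf E\rho^2=1$, then almost surely $K_W=\rho B$ up to a null set.*

**Proof.** Inserting $\min(\pi(x),\pi(y))=\int_0^\infty1_{K_w}(x)1_{K_w}(y)\,dw$ in (2) gives
$$\omega(\pi,C)=\mathbf E\,\omega(U_{K_W},C).$$
Let $\sigma=k/\sqrt d$. The matrix $L=\sigma C^{-1/2}$ has determinant one, so the Riesz inequality gives
$$\omega(U_{K_W},C)=\omega(U_{LK_W},\sigma^2I)\le\omega(U_{\rho B},\sigma^2I)=\beta_d(k/\rho).\tag{9}$$
This proves the first inequality.

Put $m(K)=\int|x|^2\,dU_K$. Among sets of a given volume, $m$ is minimized by the centred ball, uniquely up to null sets. Hence
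$$d=\mathbf E\,m(K_W)\ge\mathbf E\,m(\rho B)=d\,\mathbf E\rho^2.$$
This proves the second inequality and the statement about equality.

For the third, fix a level set $K$ with $|K|=|\rho B|$ and $m(K)<\infty$, and let $\nabla\varphi$ be the Brenier map from $U_B$ to $U_K$. Then $\det D^2\varphi=\rho^d$ almost everywhere in $B$. The arithmetic–geometric mean inequality gives $\operatorname{tr}D^2\varphi\ge d\rho$.

The function $\tau(x)=(d+2-|x|^2)/2$ is nonnegative on $B$, has gradient $-x$, and satisfies $\int\tau\,dU_B=1$. The distributional Laplacian of a convex function dominates the trace of its Alexandrov Hessian. We test it against $(\tau-\eta)_+$ for $\eta>0$, which is Lipschitz with compact support in the interior of $B$:
$$\int_{\{\tau>\eta\}}x\cdot\nabla\varphi\,dU_B\ge d\rho\int(\tau-\eta)_+\,dU_B.$$
Since $\nabla\varphi\in L^2(U_B)$, we may let $\eta\to0$ and obtain $\int x\cdot\nabla\varphi\,dU_B\ge d\rho$. Thus
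$$W_2^2(U_K,U_B)\le m(K)+d-2d\rho.$$
The optimal transport cost is convex under mixtures [Villani 2009, Theorem 4.8]. Averaging over $W$ therefore gives $W_2^2(\pi,U_B)\le2d(1-\mathbf E\rho)$, which is the third inequality. □

**Proof of Theorem 3.** We first establish an inequality in one variable, valid for $1\le d\le\infty$. For some $c>0$,
$$\beta_d(k/\sqrt v)\le A_d(k)+c\,(v-1)\qquad\text{for all }v>0,\tag{10}$$
with equality only at $v_0=\max(1,k^2/\ell_d^2)$.

Write $g(v)=\beta_d(k/\sqrt v)$, $u=k/\sqrt v$ and $v_*=k^2/\ell_d^2$. Then
$$\frac{g(v)}v=\frac{h_d(u)}{k^2},\qquad g'(v)=\frac{h_d(u)\,e_d(u)}{2k^2}.\tag{11}$$
If $k\ge\ell_d$, the first identity and (5) give $g(v)\le A_d(k)v$, with equality only at $v_*$. This is (10) with $c=A_d(k)$.

Suppose that $k<\ell_d$, so that $0\le v_*<1$. Both $h_d$ and $e_d$ are positive and strictly increasing on $(0,\ell_d)$. By (11), $g$ is therefore strictly concave on $(v_*,\infty)$. If $v_*>0$, replace $g$ on $(0,v_*)$ by the line $v\mapsto g(v_*)v/v_*$. By (11) this line lies above $g$, and it is tangent to $g$ at $v_*$ because $e_d(\ell_d)=2$. We obtain a concave majorant of $g$ that equals $g$ near $v=1$ and is strictly concave there. Its tangent at $1$ gives (10) with $c=g'(1)$.

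Now (8) and (10) yield
$$\omega(\pi,C)\le A_d(k)+c\,(\mathbf E\rho^2-1)\le A_d(k).$$
If equality holds, then $\rho^2=v_0$ almost surely and $\mathbf E\rho^2=1$. Hence $v_0=1$, which means $k\le\ell_d$, and Proposition 5 shows that $\pi=U_B$. Equality must also hold in (9), so $LB$ is a ball and $C=\sigma^2I$. Conversely, these conditions give equality by (5). This proves (i).

For (ii), write $r=r(\pi)$, which is positive by (8). Let $u\mapsto c_1u+c_2$ be a supporting line of $H_d$ at $kr$. Since $H_d$ is nondecreasing and $H_d(0)=0$, both coefficients are nonnegative. The line lies above $h_d$, so
$$k^2\beta_d(k/\rho)=\rho^2h_d(k/\rho)\le c_1k\rho+c_2\rho^2.$$
Taking expectations and using all three parts of (8), we get $k^2\omega(\pi,C)\le c_1kr+c_2=H_d(kr)$. □

## 5 Comparison with other proposal distributions

Could a different proposal, on a favourable target, be faster than the AM proposal is on a Gaussian target? We show that for elliptically symmetric proposals and linear observables it cannot, to leading order in $d$.

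Let $X\sim\pi$, and let $Z$ be an independent increment with a symmetric law. The joint measure of $(X,X+Z)$, weighted by $\alpha(X,X+Z)$, is symmetric under exchange of the two points. Hence, for every measurable real function $\Psi$ and every symmetric $D(x,y)\ge0$,
$$\mathbf E\big[D(X,X+Z)\,\alpha(X,X+Z)\big]\le2\,\mathbf E\big[D(X,X+Z);\ \Psi(X+Z)\le\Psi(X)\big].\tag{12}$$
The acceptance probability no longer appears on the right.

For the stationary Metropolis chain write $\mathcal E(f)=\frac12\mathbf E(f(X_1)-f(X_0))^2$. Its spectral gap is the infimum of $\mathcal E(f)/\mathrm{Var}_\pi f$ over nonconstant $f\in L^2(\pi)$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and set
$$\gamma_d=2\sup_{t>0}\frac{t^2\,\mathbf P(|\theta_1|\ge t)}{\max(1-t,\frac12)^2}.$$

**Theorem 6** *Let $d\ge2$ and let $\pi$ be any probability density on $\mathbb R^d$. Let the proposal increment be $Z=RL\theta$, where $L$ is an invertible matrix and $R>0$ is any random variable independent of $\theta$.*

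*(i) The spectral gap is at most $\gamma_d$, and $d\gamma_d\to\kappa/2<0.663$.*

*(ii) If $\pi$ has finite covariance, some nonzero linear function $f$ satisfies $\mathcal E(f)\le\gamma_d\mathrm{Var}_\pi f$. Its integrated autocorrelation time is at least $2/\gamma_d-1=(4/\kappa+o(1))\,d$.*

**Proof.** After a linear change of coordinates we may take $L=I$. Put $t=R/(2|X|)$. Given $X$ and $R$, the event $|X+Z|\le|X|$ has probability $\frac12\mathbf P(|\theta_1|\ge t)$.

For (ii), place the origin at the mean of $\pi$. Apply (12) with $\Psi(x)=|x|$ and $D(x,y)=\frac12|x-y|^2$. Since $|Z|^2=4t^2|X|^2$, we obtain
$$\sum_i\mathcal E(x_i)\le\gamma_d\,\mathbf E|X|^2=\gamma_d\sum_i\mathrm{Var}_\pi x_i.$$
So one coordinate has the required ratio. Its integrated autocorrelation time is the mean of $(1+\lambda)/(1-\lambda)$ under its normalized spectral measure, under which $\lambda$ has mean at least $1-\gamma_d$. Jensen's inequality gives the stated bound.

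For (i), we use centred radial test functions in the manner of [Weinberger 1956]. The function $m\mapsto\mathbf E(|X-m|-|X|)$ is convex, differentiable and tends to infinity with $|m|$. Place the origin at a minimizer. Then $F(x)=x/|x|$ has mean zero, and $\sum_i\mathrm{Var}_\pi F_i=1$.

The Euclidean inequality $|F(x)-F(y)|\le2|x-y|/(|x|+|y|)$ of [Dunkl and Williams 1964], together with $|X+Z|\ge\max(|X|-R,0)$, gives
$$|F(X+Z)-F(X)|\le\frac{2t}{\max(1-t,\frac12)}.$$
Now (12) with $\Psi(x)=|x|$ and $D(x,y)=\frac12|F(x)-F(y)|^2$ yields $\sum_i\mathcal E(F_i)\le\gamma_d$. This bounds the gap.

To find the limit, substitute $t=s/\sqrt d$ in $d\gamma_d$. The expression to be maximized converges to $4s^2\Phi(-s)=h_\infty(2s)/2$, uniformly for bounded $s$. It is at most $24/s^2$, because $\mathbf E(\sqrt d\,\theta_1)^4\le3$. Hence $d\gamma_d\to\kappa/2$. □

**Remark 3** For the standard Gaussian target and $C=(\ell_\infty^2/d)I$, every nonzero linear function satisfies
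$$\frac{\mathcal E(f)}{\mathrm{Var}_\pi f}=\frac1d\,\mathbf E\big[|Z|^2\Phi(-|Z|/2)\big]\sim\frac\kappa{2d}.$$
Thus the bound on $\mathcal E(f)$ in (ii) is asymptotically sharp. The reciprocal of the autocorrelation bound is asymptotic to $\kappa/(4d)\approx0.331/d$, the efficiency found for Gaussian targets in [Gelman *et al.* 1996]. The constant in (i) is the gap of the optimally tuned Gaussian diffusion limit. We do not prove a matching lower bound for the gap of the chain itself.

Remark 4 of [Haario *et al.* 2001] suggests uniform proposals on a parallelepiped. These are not elliptically symmetric, but their stationary acceptance rate obeys the same asymptotic ceiling.

**Proposition 7** *Fix $\ell>0$. Let $\pi$ be a density with finite covariance $\Sigma$, and let $Z=L\xi$, where $\xi$ is uniform on $[-\sqrt3,\sqrt3]^d$ and $LL^T\ge(\ell^2/d)\Sigma$. Then the stationary acceptance rate is at most $A_\infty(\ell)+o(1)$ as $d\to\infty$, uniformly in $\pi$ and $L$.*

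**Proof.** After an affine change of coordinates, $Z=\ell\xi/\sqrt d$ and $\mathbf E|X|^2\le d$. Fix $M\ge10$, and put $\eta=M/(M-1)^2$ and $\ell'=(1-2\eta)\ell$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(s)=\max(-M,\min(s,M))$, and take $\Psi(x)=\sum_i\psi(x_i)$. For $d\ge3\ell^2$ we have $|Z_i|\le1$, so
$$\Psi(x+Z)-\Psi(x)\ge S+Q,\qquad S=\sum_i\psi'(x_i)Z_i,\qquad Q=\frac12\sum_{i:\,|x_i|\le M-1}Z_i^2.$$

Suppose that $0<v=|x|^2/d\le M$. The estimates that follow are uniform in such $x$. At most $\eta d$ indices are missing from $Q$, and $\mathrm{Var}\,Q=O(1/d)$. Hence $Q\ge\ell\ell'/2$ with probability $1-o(1)$.

The terms of $S$ are independent, centred and of size $O(d^{-1/2})$, and $\mathrm{Var}\,S\le\ell^2v$. Use Chebyshev's inequality if $\mathrm{Var}\,S\le d^{-1/2}$ and the Berry–Esseen theorem otherwise. In both cases
$$\mathbf P(S\le-\ell\ell'/2)\le\Phi\Big(-\frac{\ell'}{2\sqrt v}\Big)+o(1).$$

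Let $V=|X|^2/d$, so that $\mathbf EV\le1$ and $\mathbf P(V>M)\le1/M$. By (12) with $D=1$, and then (10) for $\beta_\infty$, the acceptance rate is at most
$$\mathbf E\,\beta_\infty(\ell'/\sqrt V)+\frac2M+o(1)\le A_\infty(\ell')+\frac2M+o(1).$$
Let $d\to\infty$ and then $M\to\infty$. □

## Appendix

**Proof of Lemma 1.** (i) Put $\nu=d/2$, $R=\sqrt{d+2}$ and $q(t)=\omega(U_B,tI)$. The Fourier transform of $1_B$ is $(2\pi R/|\xi|)^\nu J_\nu(R|\xi|)$, where $\pi$ now denotes the number. Plancherel's theorem gives
$$q(t)=d\int_0^\infty J_\nu(Rs)^2e^{-ts^2/2}\,\frac{ds}s.$$
Weber's second exponential integral [Watson 1944, §13.31] states that
$$\int_0^\infty J_\nu(Rs)^2e^{-ts^2/2}s\,ds=t^{-1}e^{-R^2/t}I_\nu(R^2/t).$$
Hence $q'(t)=-\nu t^{-1}e^{-R^2/t}I_\nu(R^2/t)$. Since $q(\infty)=0$, integrating from $t=u^2/d$ to $\infty$ gives (3).

(ii) Let $U\sim U_B$ and $G\sim N(0,I)$ be independent. The intersection $B\cap(B+z)$ consists of two equal caps, so its relative volume is $\mathbf P(|U_1|>|z|/2)$. As in [Sherlock and Roberts 2009, Theorem 1], it follows that
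$$\beta_d(u)=\mathbf P(T_d>u),\qquad T_d=\frac{2\sqrt d\,|U_1|}{|G|}.$$
The densities of $\log|U_1|$ and $\log|G|$ are proportional to
$$e^y(1-e^{2y}/R^2)^{(d-1)/2}\,1_{\{y<\log R\}}\qquad\text{and}\qquad\exp(yd-e^{2y}/2).$$
Both are log-concave. Convolution preserves log-concavity, so $\log T_d$ has a log-concave density and therefore a nondecreasing hazard rate. That hazard rate at $y$ is $e_d(e^y)$.

With $x=d(d+2)/u^2$, formula (3) gives
$$e_d(u)=\frac{d\,e^{-x}I_\nu(x)}{\beta_d(u)}.$$
This tends to $0$ as $u\to0$. It tends to $d$ as $u\to\infty$, because $I_\nu(x)$ is asymptotic to a constant multiple of $x^\nu$ at the origin. Being real analytic, nondecreasing and nonconstant, $e_d$ is strictly increasing.

For $d=\infty$ the same argument applies to $T_\infty=2|G_1|$. Here $e_\infty(u)=z\Phi'(z)/\Phi(-z)$ with $z=u/2$, and the limits are $0$ and $\infty$.

(iii) As $d\to\infty$, $U_1$ converges in law to a standard normal variable and $|G|/\sqrt d\to1$ in probability. So $T_d\to T_\infty$ in law. The limit has a continuous distribution function, so $\beta_d\to\beta_\infty$ uniformly. For $d\ge5$,
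$$\mathbf ET_d^4=16d^2\,\mathbf EU_1^4\;\mathbf E|G|^{-4}\le\frac{48d^2}{(d-2)(d-4)},$$
which is bounded in $d$. Markov's inequality gives $h_d(u)\le c/u^2$ for $5\le d\le\infty$, with $c$ independent of $d$. Together with uniform convergence on bounded intervals, this proves (iii). □
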